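\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Approximating Arbitrary Flows under Beacon-referenced\\ Cyclic Pursuit with Heterogeneous Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In beacon-referenced cyclic pursuit, unit-speed agents steer by a fixed law based on their lines of sight to one neighbor and to a stationary beacon. Earlier work found circling equilibria and spiraling motions, and asked which other invariant submanifolds the shape space contains. We show that if the agents may have different gains and bearing angles, then every compact manifold without boundary occurs as a locally attracting, collision-free invariant submanifold. Both the flow on it and the precession of the formation can be prescribed, up to a constant slowing of time and an arbitrarily small error. These motions lie near a circling equilibrium. They can be produced in any string stable ring by inserting a platoon of additional agents, whose number does not depend on the ring, without changing the parameters of the original agents. In particular, every hyperbolic attractor occurs for an open set of control parameters in a sufficiently large collective.
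\end{abstract}

\section{Introduction}

Pursuit of a single neighbor is one of the simplest interactions from which collective motion can be built, and a central question about it is how much can be built in this way. For vehicles on a cycle graph, the classical answers are highly regular motions. \citet{MBF} found circular formations and determined their stability. For the constant bearing (CB) law of \citet{WJK}, \citet{GJK13} found circling, spiraling and rectilinear motions, and later three-agent motions that are periodic in shape \citep{GJK16}.

\citet{GD15,GD18} added a beacon to the CB law. They characterized the circling equilibria, gave necessary conditions for their stability, and found invariant manifolds on which the formation keeps its pure shape. Their simulations also showed periodic motions with precession away from those manifolds. They concluded by raising the question of more complex invariant submanifolds of the shape space. Subsequent work on three-dimensional pursuit \citep{GD19} and on other cyclic steering laws \citep{YYH} has again centered on circular formations.

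In this paper we answer that question for the law in its general form, in which each agent has its own gains and bearing angles. Take any smooth flow on any compact manifold without boundary. We prove that the shape dynamics of a suitable ring of unit-speed agents have a locally attracting copy of this manifold, on which they follow the given flow, slowed down, with arbitrarily small error (Theorem~\ref{thm:main}). The rate at which the formation precesses can be prescribed in the same sense, as a function on the manifold. Thus the law can produce every behavior that persists under perturbation and rescaling of time, including hyperbolic strange attractors and any number of coexisting stable periodic motions. To our knowledge, no chaotic attractor had been established for this law.

The construction starts from any string stable ring and inserts a tight platoon. Only the platoon is tuned, and its size is independent of the size of the ring. The platoon does not satisfy the assumptions of equal gains and equal bearing angles under which \citet{GD18} carry out their analysis. Its size may be large, and the variations in shape that it produces are small.

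Realization theorems of this kind are known for parabolic equations \citep{Pol,DP}, for delay equations \citep{FM} and for the Euler equations in high dimension \citep{TdL}, and our formulation follows the last of these. From the work on parabolic and delay equations we take the idea of prescribing a finite Taylor expansion at a degenerate equilibrium. The closest result for networks that we know is due to \citet{NPQT}, who obtain chaos from a nilpotent singularity by choosing a coupling matrix. In pursuit there is no function or matrix to choose. The graph is a cycle, the nonlinearity is fixed, and each agent has four constants. Our main contribution is a way to combine such agents so that their effects cancel to any given order. Small departures from this cancellation then assign all Taylor coefficients up to that order, and at the same time stabilize all remaining modes.

Section~\ref{sec:model} states the model, and Section~\ref{sec:circ} linearizes it about circling equilibria. Section~\ref{sec:gap} associates a formal power series with each chain of agents. Section~\ref{sec:design} designs the platoon in a scaling limit, and Section~\ref{sec:stab} transfers the design to the exact system. Section~\ref{sec:red} derives the reduced dynamics, and Section~\ref{sec:main} proves the main theorem.

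\section{Problem Formulation}\label{sec:model}

\subsection{Agents and Pursuit Law}

We consider $n$ particles in the plane and a beacon at the origin. Agent $i$ attends to the beacon and to agent $i+1$, with indices taken modulo $n$. Throughout we assume:

\smallskip
(\textbf{A1}) All agents have unit speed and a common weight $\lambda\in(0,1)$. We write $\eps=1-\lambda$.
\smallskip

Let $\kappa_i$ and $\kappa_{ib}$ be the angles from the heading of agent $i$ to its lines of sight to agent $i+1$ and to the beacon. Let $\theta_{i+1}$ be the angle from the heading of agent $i+1$ to its line of sight to agent $i$, and let $\rho_i$ be the distance between them. Under the law of \citet{GD18}, agent $i$ turns at the rate
\begin{equation}\label{law}
u_i=\lambda\mu_i^b\sin(\kappa_{ib}-\alpha_{ib})+\eps\mu_i\sin(\kappa_i-\alpha_i)
+\frac{\eps}{\rho_i}(\sin\kappa_i+\sin\theta_{i+1}).
\end{equation}
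The control parameters are the gains $\mu_i,\mu_i^b>0$ and the bearing angles $\alpha_i,\alpha_{ib}$. The last term is $\eps$ times the angular velocity of the line of sight to agent $i+1$. Measuring length and time in units of $R$ has the sole effect of multiplying all gains by $R$.

\subsection{Reduction to Shape Space}

We study configurations in which the agents are arranged counter-clockwise about the beacon in the order of their indices. Let $(r_i,\varphi_i)$ be the polar coordinates of agent $i$, let $\xi_i=\kappa_{ib}-\pi/2$, and let $2g_i$ be the angle at the beacon from agent $i$ to agent $i+1$. The variables $(r_i,\xi_i,g_i)$, subject to $g_i>0$ and $\sum g_i=\pi$, are coordinates on an open part of the $(3n-1)$-dimensional shape space. No two agents are collocated there.

Agent $i$ has heading $\varphi_i+\pi/2-\xi_i$. Its line of sight to agent $i+1$ has direction $\varphi_i+\pi/2+v_i$, where
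\[
v_i=\mathcal V(r_i,r_{i+1},g_i),\qquad
\mathcal V(r,r_+,g)=g-\arctan\Big(\frac{r_+-r}{r_++r}\cot g\Big).
\]
This follows from $r_+e^{2\ii g}-r=\ii e^{\ii g}\big[(r_++r)\sin g-\ii(r_+-r)\cos g\big]$. Hence $\kappa_i=v_i+\xi_i$. With $w_i=\dot\varphi_i-1=\cos\xi_i/r_i-1$, the closed loop shape dynamics are
\begin{equation}\label{shape}
\begin{gathered}
\dot r_i=\sin\xi_i,\qquad 2\dot g_i=w_{i+1}-w_i,\\
\lambda(1+w_i)-\dot\xi_i=\eps\dot v_i+\eps\mu_i\sin(v_i+\xi_i-\alpha_i)+\lambda\mu_i^b\cos(\xi_i-\alpha_{ib}).
\end{gathered}
\end{equation}
The first line determines $\dot v_i$ as a function of the state, so \eqref{shape} defines an analytic vector field.

\subsection{Attracting Invariant Manifolds}

Let $\ell\ge1$. A compact invariant $C^\ell$ submanifold without boundary is \emph{$\ell$-normally attracting} if, for some positive time, the linearized flow $\Lambda^\perp$ on its normal bundle and $\Lambda^\parallel$ on its tangent bundle satisfy
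\[
\|\Lambda^\perp\|\,\max\{1,\|(\Lambda^\parallel)^{-1}\|\}^\ell<1
\]
at every point. Such a manifold attracts a neighborhood of itself exponentially, with asymptotic phase. We use two standard facts \citep{F71,HPS,F79}.

\smallskip
(\textbf{F1}) If a vector field has an $\ell$-normally attracting manifold, then every $C^\ell$-close vector field has one that is $C^\ell$-close to it.

(\textbf{F2}) Consider a smooth system
\[
\dot y=\eta Y(y,q,\eta),\qquad \dot q=Aq+G(y)+\eta G_1(y,q,\eta),
\]
where $A$ is Hurwitz. Suppose that $Y(y,-A^{-1}G(y),0)$ has an $\ell$-normally attracting manifold $\Sigma_0$. Then for small $\eta>0$ the system has an $\ell$-normally attracting manifold, which converges in $C^\ell$ as $\eta\to0$ to the graph of $-A^{-1}G$ over $\Sigma_0$.
\smallskip

Fact (F2) is (F1) applied on Fenichel's attracting slow manifold.

\section{Relative equilibria: Circling motion and string stability}\label{sec:circ}

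A counter-clockwise circling equilibrium of unit radius has $r_i=1$, $\xi_i=0$ and $g_i=k_i$, with $\sum k_i=\pi$. By \eqref{shape}, the control parameters that admit this equilibrium are exactly those of the form
\begin{equation}\label{param}
\eps\mu_ie^{\ii(k_i-\alpha_i)}=P_i+\ii S_i,\qquad
\lambda\mu_i^be^{\ii\alpha_{ib}}=\lambda-S_i+\ii Q_i,
\end{equation}
with $P_i,Q_i,S_i$ real and both right-hand sides nonzero. We therefore describe an agent by $(k,P,Q,S)$. The last equation of \eqref{shape} becomes
\begin{equation}\label{steer}
\lambda(1+w)-\dot\xi=\eps\dot v+P\sin(v+\xi-k)+S\cos(v+\xi-k)+Q\sin\xi+(\lambda-S)\cos\xi .
\end{equation}
Set $C=\cot k$ and $b=P+Q$, and define
\begin{equation}\label{ND}
N(s)=(\eps s+P)(1+Cs),\qquad D(s)=N(s)+2s(s^2+bs+\lambda).
\end{equation}

\begin{prop}\label{prop:char}
The characteristic polynomial of the linearized shape dynamics is a nonzero constant multiple of $\big(\prod_iD_i(s)-\prod_iN_i(s)\big)/s$.
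\end{prop}

\begin{proof}
First drop the constraint on $\sum g_i$, and write $s$ for $d/dt$. To first order, $r_i-1=-w_i$, $\xi_i=-sw_i$ and $v_i-k_i=(1+C_is)(g_i-k_i)$. The remaining equations are
\begin{equation}\label{lin}
(s^2+b_is+\lambda)w_i=N_i(s)(g_i-k_i),\qquad w_{i+1}=w_i+2s(g_i-k_i).
\end{equation}
These eliminations are elementary polynomial row and column operations, so they preserve the determinant up to a constant. The determinant of \eqref{lin} is $\pm(\prod D_i-\prod N_i)$. Fixing the conserved quantity $\sum g_i$ removes one factor $s$.
\end{proof}

By \eqref{lin}, $N_i/D_i$ is the transfer function from $w_{i+1}$ to $w_i$. We will insert agents into a \emph{host ring} which is string stable, in the usual sense that disturbances are not amplified from one vehicle to the next \citep[cf.][]{SH}:

\smallskip
(\textbf{A2}) The host ring has $m\ge2$ agents and a circling equilibrium of the above form. For each host, $D_j$ is Hurwitz and $|N_j(\ii\omega)|\le|D_j(\ii\omega)|$ for all real $\omega$.
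\smallskip

Then $P_j=D_j(0)>0$, and the maximum principle gives $|N_j|\le|D_j|$ on the closed right half plane.

\begin{rem}\label{rem:hosts}
Host rings exist for every $\lambda$, every $m\ge2$ and every spacing. Indeed,
\begin{gather*}
D(s)=2s^3+(2b+\eps C)s^2+(1+\lambda+PC)s+P,\\
|D(\ii\omega)|^2-|N(\ii\omega)|^2=4\omega^2\big[\omega^4+(b^2+\eps bC-1-\lambda-PC)\omega^2+\lambda+\lambda PC-bP\big],
\end{gather*}
so it suffices to take $b$ large and then $P>0$ small. If $\lambda\ge1/2$, we can also solve $S^2/\eps^2-(1-S/\lambda)^2=Q^2/\lambda^2-P^2/\eps^2$ for $S$, which gives $\mu=\mu^b$. With $k_j=\pi/m$, this yields identical hosts that satisfy the homogeneity assumptions of \citet{GD18}.
\end{rem}

\section{Slow motions: The gap series}\label{sec:gap}

\subsection{Formal description of a chain}

When the motion is slow, the angular velocity of an agent formally determines the gap ahead of it. To express this, consider power series in variables $w=w^{(0)},w^{(1)},\dots$, with the derivation $\partial w^{(j)}=w^{(j+1)}$. We assign \emph{order} $j+1$ to $w^{(j)}$ and add orders in products, so that $\partial$ raises the order by one. If $G$ has no constant term, $F[G]$ denotes the result of substituting $\partial^jG$ for $w^{(j)}$ in $F$.

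\begin{lem}\label{lem:series}
For an agent with $P\neq0$ there are unique series $r,\xi,v,\Gamma$, with constant terms $1,0,k,0$, which satisfy \eqref{steer} with $\partial$ in place of $d/dt$, together with
\begin{equation}\label{formal}
\partial r=\sin\xi,\qquad r(1+w)=\cos\xi,\qquad v=\mathcal V\big(r,\,r[w+\partial\Gamma],\,k+\Gamma/2\big).
\end{equation}
Their coefficients are analytic in $(k,P,Q,S)$, and $r,\xi$ do not depend on these parameters.
\end{lem}

\begin{proof}
Solve in turn $r=\cos(\arcsin\partial r)/(1+w)$ for $r$, equation \eqref{steer} for its term $P(v-k)$, and the last equation of \eqref{formal} for the term $\Gamma/2$ outside the arctangent. In each resulting fixed point equation, a change of order $j$ in the unknown changes the other side only in orders greater than $j$. The coefficients are therefore determined recursively.
\end{proof}

We call $\Gamma$ the \emph{gap series} of the agent. For a chain of agents, put $w_1=w$ and $w_{i+1}=w_i+\partial\Gamma_i[w_i]$. The gap series of the chain is
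\[
\sum_i\Gamma_i[w_i]=\Gamma_1*\dots*\Gamma_n,\qquad\text{where}\quad F*G=F+G[w+\partial F].
\]
The product $*$ is associative with identity $0$, since it represents composition of the maps $\psi\mapsto\psi+F[\partial\psi]$. The chain closes into a ring when its gap series vanishes along the motion. By \eqref{lin}, the linear part of this series is $L(\partial)w$, where
\begin{equation}\label{linpart}
1+sL(s)=\prod_iD_i(s)/N_i(s).
\end{equation}

We now fix an integer $d\ge1$. Let $\mathcal J$ be the finite-dimensional space of series without constant term, modulo terms of order greater than $d+1$. The product $*$ descends to a polynomial operation on $\mathcal J$. Let $\mathcal U\subset\mathcal J$ be the span of the nonlinear monomials, and set
\begin{equation}\label{n0}
M=\dim\mathcal U,\qquad n_0=4M(d+1).
\end{equation}
Our aim is a platoon of $n_0$ agents for which the gap series of the whole ring is a nonzero multiple of $w^{(d)}$ in $\mathcal J$ and can be perturbed in every direction.

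\subsection{A change of scale}

We describe a platoon agent by numbers $(\tau,c,e,\sigma)$ with $\tau\ne0$ and $c>0$, and by a small $h>0$ common to the platoon:
\begin{equation}\label{scale}
\cot k=\frac ch,\qquad P=\frac{2\lambda h}{\tau},\qquad P+Q=\frac{\lambda e}{h},\qquad S=\frac{8\lambda\sigma}{\tau^2h}.
\end{equation}
We also put $a=\eps\tau/(2\lambda)$. Then
\begin{equation}\label{NDh}
\frac NP=\Big(1+\frac{as}h\Big)\Big(1+\frac{cs}h\Big),\qquad
\frac DP=\frac NP+\frac{\tau s}h\Big(1+\frac{es}h+\frac{s^2}\lambda\Big).
\end{equation}
For any gap series, define $\hat\Gamma=h^{-2}\Gamma(h^3w^{(0)},h^4w^{(1)},\dots)$. This rescaling commutes with $*$ and is a linear automorphism of $\mathcal J$.

\begin{lem}\label{lem:limit}
The coefficients of the series $\hat\Gamma$ of a platoon agent are analytic in $(\tau,c,e,\sigma,h)$, including at $h=0$. At $h=0$ the series is
\begin{equation}\label{limit}
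\Gamma^0=\tau(1+c\partial)^{-1}p,\qquad\text{where}\quad(1+a\partial)p=(1+e\partial)w+\sigma p^2
\end{equation}
and $p$ has no constant term.
\end{lem}

\begin{proof}
In \eqref{steer} and \eqref{formal}, replace $\partial$ by $h\partial$ and $w$ by $h^3w$, and write
\[
r=1+h^3\hat r,\qquad \xi=h^4\hat\xi,\qquad v=k+\tfrac12h^2\tau p,\qquad \Gamma=h^2\hat\Gamma .
\]
Cancel the constant terms. Divide \eqref{steer} by $\lambda h^3$, and the three equations of \eqref{formal} by $h^4$, $h^3$ and $h^2$. The function $h\cot(k+h^2\hat\Gamma/2)$ is analytic at $h=0$ with value $c$, so all four equations are analytic in $h$. At $h=0$ they read
\[
w=a\partial p+p-\sigma p^2+e\hat\xi,\qquad \hat\xi=\partial\hat r,\qquad\hat r=-w,\qquad\tau p=(1+c\partial)\hat\Gamma .
\]
The recursion of Lemma~\ref{lem:series} applies to the divided equations, and the claim follows.
\end{proof}

For the limit agent \eqref{limit}, relation \eqref{linpart} holds with
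\[
N^0=(1+as)(1+cs),\qquad D^0=N^0+\tau s(1+es).
\]
We call $a$ and $c$ its \emph{time constants}. For a chain of limit agents we write $\chi^0=\prod D_i^0-\prod N_i^0$.

\section{Design of the platoon}\label{sec:design}

All agents in this section are limit agents, and all series are taken in $\mathcal J$.

\subsection{Agents whose effects cancel}

Let $\Gamma(c,\tau,\sigma)$ be the series \eqref{limit} with the choice $e=a$, where we require $c>0$, $c+\tau>0$ and $\tau\neq0$. For this choice,
\begin{equation}\label{leadlag}
\frac{D^0}{N^0}=\frac{1+(c+\tau)s}{1+cs},\qquad p=w+\sigma(1+a\partial)^{-1}p^2 .
\end{equation}
The \emph{partner} of this agent is $\Gamma(c+\tau,-\tau,0)$. It is linear, and its ratio $D^0/N^0$ is the reciprocal of the one in \eqref{leadlag}. The two agents have time constants $a,c,-a,c+\tau$, and direct substitution gives
\begin{equation}\label{pair}
\Gamma(c,\tau,\sigma)*\Gamma(c+\tau,-\tau,0)=\tau\big(1+(c+\tau)\partial\big)^{-1}(p-w).
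\end{equation}

A \emph{block} consists of $2d+2$ agents: first $d$ linear agents $\Gamma(c_l,\tau_l,0)$, then a \emph{middle pair} \eqref{pair}, and then the partners of the first $d$ agents. Put
\[
T(s)=\prod_{l=1}^d\frac{1+(c_l+\tau_l)s}{1+c_ls}.
\]
If $F$ denotes the series \eqref{pair}, the definition of $*$ shows that the block has the series $T(\partial)^{-1}F[T(\partial)w]\in\mathcal U$. This is polynomial in the middle parameter $\tau$ and vanishes at $\tau=0$. Its derivative there is
\begin{equation}\label{E}
E=(1+c\partial)^{-1}T(\partial)^{-1}\sum_{j\ge2}\mathrm{Cat}_{j-1}\,\sigma^{j-1}\big(T(\partial)w\big)^j ,
\end{equation}
where the Catalan numbers $\mathrm{Cat}_{j-1}>0$ arise from solving $p=w+\sigma p^2$.

\begin{lem}\label{lem:span}
The vectors \eqref{E} span $\mathcal U$.
\end{lem}

\begin{proof}
Suppose that a linear functional vanishes on all of them. Comparing powers of $\sigma$ and $c$, we see that it vanishes on $\partial^lT(\partial)^{-1}(T(\partial)w)^j$ for all $l\ge0$ and $j\ge2$. Summing over $l$ with the Taylor coefficients of $T$, we see that it vanishes on $(T(\partial)w)^j$.

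Fix the denominator of $T$. Its numerator ranges over a set with nonempty interior among the polynomials of degree at most $d$ with constant term $1$. Hence so does $T$ modulo $s^{d+1}$. The scalar multiples of the forms $T(\partial)w$ therefore contain an open set of linear forms in $w^{(0)},\dots,w^{(d)}$. By polarization, their $j$-th powers span all forms of degree $j$. So the functional is zero.
\end{proof}

\begin{lem}\label{lem:null}
There is a chain of $2M$ blocks, and hence of $n_0$ agents, with the following properties. Its gap series is $0$ in $\mathcal J$. The derivatives of that series with respect to the middle parameters span $\mathcal U$. Its $2n_0$ time constants are nonzero and distinct.
\end{lem}

\begin{proof}
Choose $M$ blocks whose vectors $E_1,\dots,E_M$ form a basis of $\mathcal U$. Multiplying each $\sigma$ by a small $\nu>0$ multiplies the part of degree $j$ by $\nu^{j-1}$, and so gives a second basis $E_{M+1},\dots,E_{2M}$. Let $E_1^*,\dots,E_{2M}^*$ be the two dual bases. For small $\nu$, every vector of the second dual basis is longer than every vector of the first. Thus no two of the $E_j^*$ agree up to sign.

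These properties are open. We may therefore perturb the blocks so that all the numbers $c$, $c_l$, $c_l+\tau_l$ and $\pm\eps\tau_l/(2\lambda)$, taken over all blocks, are nonzero and distinct.

The series of the chain is a polynomial map from the $2M$ middle parameters to $\mathcal U$. It vanishes at the origin, where its partial derivatives are $E_1,\dots,E_{2M}$. Near the origin it is thus a submersion, and the tangent space at the origin to its zero set consists of the vectors
\[
\big(E_1^*F,\dots,E_M^*F,-E_{M+1}^*F,\dots,-E_{2M}^*F\big),\qquad F\in\mathcal U .
\]
For generic $F$, the entries of this vector are nonzero and have distinct absolute values. Move a short distance along a curve in the zero set that is tangent to it. The middle parameters are then small and nonzero, with distinct absolute values, and all time constants are distinct.
\end{proof}

\subsection{Assigning the series and the slow eigenvalues}

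The chain of Lemma~\ref{lem:null} has $\chi^0=0$ identically, because its agents come in partner pairs. One agent of each pair has $a<0$, and its factor $1+as$ conceals an unstable mode. The next result shows that a small perturbation can place all the roots of $\chi^0$, including these. Let $\Theta$ collect the parameters $(\tau_i,c_i,e_i,\sigma_i)$ of $n_0$ limit agents, and let $\Gamma^0(\Theta)\in\mathcal J$ be the series of their chain.

\begin{prop}\label{prop:design}
There are parameters $\Theta_0$ and a real number $\gamma$ such that:

(a) $\tau_i\ne0$, $e_i\neq0$, $c_i>0$ and $\eps c_i/2+\lambda e_i>0$ for all $i$;

(b) $\chi^0=\gamma s^{d+1}(1+s)^{2n_0-d-1}$ and $\gamma/\prod_i(a_ic_i)>0$;

(c) $\Gamma^0(\Theta_0)=\gamma w^{(d)}$, and $\Theta\mapsto\Gamma^0(\Theta)$ is a submersion at $\Theta_0$.
\end{prop}

\begin{proof}
Let $\mathcal P$ be the space of real polynomials of degree at most $2n_0$ that vanish at $0$. Define $\Psi(\Theta)\in\mathcal U\times\mathcal P$ to consist of the nonlinear part of $\Gamma^0(\Theta)$ and the polynomial $\chi^0$. The parameters $\bar\Theta$ of Lemma~\ref{lem:null} satisfy $\Psi(\bar\Theta)=0$. They also satisfy (a), since $e=a$ gives $\eps c/2+\lambda e=\eps(c+\tau)/2$.

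We claim that $\Psi$ is a submersion at $\bar\Theta$. Varying the middle parameters keeps $\chi^0=0$, so the range of $d\Psi$ contains $\mathcal U\times\{0\}$. It remains to show that $d\chi^0$ is onto $\mathcal P$. At $\bar\Theta$,
\[
d\chi^0=\Big(\prod_iN_i^0\Big)\sum_i d\log(D_i^0/N_i^0).
\]
For a single agent, varying $\tau$ while keeping $e=a$, and varying $e$ alone, contribute respectively
\[
\frac{s}{1+(c+\tau)s}\qquad\text{and}\qquad\frac{\tau s^2}{(1+as)(1+(c+\tau)s)}
\]
to the sum. Since $a\ne c+\tau$, the span of these two functions contains $s/(1+as)$. The first variation, applied to the partner, gives $s/(1+cs)$. We thus obtain $s/(1+xs)$ for each of the $2n_0$ distinct nonzero time constants $x$. After multiplication by $\prod N_i^0$, these functions form a basis of $\mathcal P$. This proves the claim.

The linear part of $\Gamma^0$ is given by $L=\chi^0/(s\prod N_i^0)$ modulo $s^{d+1}$. Since $\chi^0=0$ at $\bar\Theta$ and $2n_0\ge d+1$, the claim implies that $\Gamma^0$ is a submersion at $\bar\Theta$, and hence near it. For $\gamma$ small and of the required sign, choose $\Theta_0$ near $\bar\Theta$ with
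\[
\Psi(\Theta_0)=\big(0,\ \gamma s^{d+1}(1+s)^{2n_0-d-1}\big).
\]
Then $L=\gamma s^d$ modulo $s^{d+1}$, and (a)--(c) hold.
\end{proof}

\section{Local Stability Analysis}\label{sec:stab}

We return to the exact law. Given a host ring, we insert a platoon with parameters \eqref{scale} just behind the first host. The platoon agents are numbered $1,\dots,n_0$ and the hosts $n_0+1,\dots,n$, where $n=n_0+m$.

The hosts keep their control parameters, so the radius must adjust to make room. At radius $R$, the half-gap $k_j(R)$ of a host solves
\[
\lambda=\eps R\mu_j\sin(k_j-\alpha_j)+\lambda R\mu_j^b\cos\alpha_{jb},
\]
and $k_j'(1)=-\lambda/P_j<0$. The platoon half-gaps are $O(h)$. Hence the closure condition $\sum k_i=\pi$ determines an analytic function $R(\Theta,h)=1+O(h)$. From now on we measure length and time in units of this $R$, and interpret \eqref{scale} in these units. The data $(k_j,P_j,Q_j,S_j)$ of the hosts are then analytic in $(\Theta,h)$, and take their original values at $h=0$.

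\begin{prop}\label{prop:ring}
Assume (A1)--(A2). For every sufficiently small $h>0$ there are platoon parameters $\Theta_h$, with $\Theta_h\to\Theta_0$ as $h\to0$, for which all gains are positive and the following hold:

(a) The gap series of the whole ring equals $\gamma h^{-d-1}w^{(d)}$ in $\mathcal J$, and as a function of $\Theta$ it is a submersion at $\Theta_h$.

(b) The linearized shape dynamics have the eigenvalue $0$ with algebraic multiplicity $d$. All other eigenvalues have negative real part.
\end{prop}

\begin{proof}
The rescaled series $\hat\Gamma$ of a host is analytic in $(\Theta,h)$ and is $O(h)$. By Lemma~\ref{lem:limit}, the rescaled series of the ring is analytic in $(\Theta,h)$ and equals $\Gamma^0(\Theta)$ at $h=0$. Proposition~\ref{prop:design}(c) and the implicit function theorem give $\Theta_h$ at which it equals $\gamma w^{(d)}$ and is a submersion. Undoing the rescaling proves (a). The platoon agents have $P_i\ne0$ and, since $e_i\neq0$, also $Q_i\ne0$. So \eqref{param} defines positive gains.

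For (b), let $\chi=(\prod D_i-\prod N_i)/\prod P_i$, a polynomial of degree $3n$. We locate its roots on three scales, using \eqref{NDh} and Hurwitz's theorem on limits of zeros. Below, $i$ runs over the platoon, $j$ runs over the hosts, and all limits are coefficientwise as $h\to0$.

\emph{Roots of size $O(h)$.} We have $\chi(hx)\to\gamma x^{d+1}(1+x)^{2n_0-d-1}$. By (a) and \eqref{linpart}, $\chi$ has a root of multiplicity exactly $d+1$ at zero. The other $2n_0-d-1$ roots on this scale satisfy $s/h\to-1$.

\emph{Roots of size $1$.} We have
\[
h^{2n_0}\chi(x)\to\frac{\prod_i(a_ic_i)}{\prod_jP_j}\;x^{2n_0}\Big(K\prod_jD_j(x)-\prod_jN_j(x)\Big),
\qquad K=\prod_i\frac{a_ic_i+\tau_ie_i}{a_ic_i}.
\]
The leading coefficient of $\chi^0$ is $\gamma$, so $K=1+\gamma/\prod(a_ic_i)>1$. By (A2), the polynomial in parentheses has no root in the closed right half plane. This accounts for $3m$ roots with negative real part.

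\emph{Roots of size $1/h$.} Each $N_j$ has degree at most $2$ and each $D_j$ has degree $3$. Therefore $h^{4n_0+3m}\chi(x/h)$ converges to a nonzero multiple of
\[
x^{2n_0+3m}\prod_i\big(x+\eps c_i/2+\lambda e_i\big).
\]
By Proposition~\ref{prop:design}(a), this accounts for $n_0$ roots with negative real part.

We have found all $2n_0+3m+n_0=3n$ roots, and Proposition~\ref{prop:char} gives (b).
\end{proof}

\section{Analysis of the reduced dynamics}\label{sec:red}

Formally, the ring obeys the scalar differential equation obtained by setting its gap series to zero. We now justify this. Assign order $j+1$ to the variable $y_j$. Call a polynomial $f(y_0,\dots,y_{d-1})$ \emph{admissible} if it has no constant term and all its monomials have order at most $d$. The equation $y^{(d)}=f(y,\dots,y^{(d-1)})$ corresponds to the vector field
\[
Y_f(y)=\big(y_1,\dots,y_{d-1},f(y)\big)\quad\text{on }\R^d .
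\]

\begin{prop}\label{prop:red}
Fix $h$ as in Proposition~\ref{prop:ring}, and let $f$ be admissible. There is an analytic curve $\Theta(\eta)$ with $\Theta(0)=\Theta_h$ such that, for small $\eta>0$ and in suitable coordinates $(y,q)\in\R^d\times\R^{3n-1-d}$, the shape dynamics satisfy
\begin{equation}\label{slowfast}
\dot y=\eta\big(Y_f(y)+O(\eta)\big),\qquad\dot q=A_sq+G(y)+O(\eta),\qquad w_i=\eta\big(y_0+O(\eta)\big).
\end{equation}
Here $A_s$ is Hurwitz and $G$ is polynomial. The coordinates are valid on any prescribed ball once $\eta$ is small, and this ball shrinks to the circling equilibrium as $\eta\to0$. Each $O(\eta)$ is $\eta$ times a function that is analytic in $(y,q,\eta)$, including at $\eta=0$.
\end{prop}

\begin{proof}
Introduce variables $z_0,\dots,z_{d-1}$ and $\eta$, where $z_j$ has order $j+1$ and $\eta$ has order $1$. Put
\[
f_\eta(z)=\eta^{d+1}f(z_0/\eta,\dots,z_{d-1}/\eta^d).
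\]
By admissibility, this is a polynomial in $(z,\eta)$ which is homogeneous of order $d+1$ and vanishes at $\eta=0$. Proposition~\ref{prop:ring}(a) provides an analytic curve $\Theta(\eta)$ along which the gap series of the ring is
\begin{equation}\label{target}
\gamma h^{-d-1}\big(w^{(d)}-f_\eta(w^{(0)},\dots,w^{(d-1)})\big)\quad\text{in }\mathcal J .
\end{equation}
Write the shape dynamics as $\dot x=\mathbf F(x,\eta)$, where $x=(r_i-1,\xi_i,g_i-k_i)_i$ lies in the hyperplane $\sum(g_i-k_i)=0$. Let $A=\mathbf F_x(0,0)$.

\emph{An approximately invariant manifold.} The vector field $Z=(z_1,\dots,z_{d-1},f_\eta(z))$, viewed as a derivation, raises the order by one. Substitute $Z^jz_0$ for $w^{(j)}$ in all the series of the chain, and expand their coefficients in $\eta$. This turns $\partial$ into $Z$ and does not lower orders. Since $Z^dz_0=f_\eta$, the expression \eqref{target} becomes zero. So, modulo terms of order at least $d+2$, we have $\sum\Gamma_i[w_i]=0$ and $w_{n+1}=w_1$.

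Let $\Phi(z,\eta)$ consist of the resulting series $r[w_i]-1$, $\xi[w_i]$ and $\Gamma_i[w_i]/2$, truncated after order $d+1$. Then $\Phi$ takes values in the hyperplane. By Lemma~\ref{lem:series}, it satisfies all the equations \eqref{shape} to this order. That is, the analytic function
\[
\Delta(z,\eta)=\mathbf F(\Phi,\eta)-\Phi_zZ
\]
has only terms of order at least $d+2$.

Let $B=\Phi_z(0,0)$ and $Jz=(z_1,\dots,z_{d-1},0)$. Since $\Delta(z,0)$ has no linear terms, $AB=BJ$. Regard $w_1$ as a function of the state. Then $w_1\circ\Phi=z_0$ up to order $d+1$, and so $dw_1A^jBz=z_j$ for $j<d$. Hence $B$ is injective. By Proposition~\ref{prop:ring}(b), its range is the generalized kernel of $A$, which is complementary to the stable subspace. Let $A_s$ be the restriction of $A$ to the stable subspace.

\emph{Rescaling.} We may now use local coordinates $x=\Phi(z,\eta)+\zeta$, with $\zeta$ in the stable subspace. In these coordinates,
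\begin{equation}\label{split}
\Phi_z(\dot z-Z)+(\dot\zeta-A_s\zeta)=\Delta+\big[\mathbf F(\Phi+\zeta,\eta)-\mathbf F(\Phi,\eta)-A\zeta\big].
\end{equation}
The bracket is $\zeta$ multiplied by an analytic matrix that vanishes at $(z,\zeta,\eta)=0$. Set $z_j=\eta^{j+1}y_j$ and $\zeta=\eta^{d+2}q$. The right side of \eqref{split} becomes $\eta^{d+2}$ times a polynomial in $y$, plus $O(\eta^{d+3})$. Since $\Phi_z=B+O(\eta)$, we can solve \eqref{split} to get
\[
\dot z-Z=O(\eta^{d+2}),\qquad \dot\zeta-A_s\zeta=\eta^{d+2}\big(G(y)+O(\eta)\big).
\]
Dividing the equation for $z_j$ by $\eta^{j+1}$, where $j+1\le d$, and the equation for $\zeta$ by $\eta^{d+2}$, gives the first two relations of \eqref{slowfast}. The third holds because the series $w_i-w_1$ has order at least $2$.
\end{proof}

\section{Invariant manifolds: Arbitrary flows}\label{sec:main}

Let $\Sigma$ be a compact smooth manifold without boundary, let $X$ be a smooth vector field on it, and let $\beta$ be a smooth real function on it. Fix $\ell\ge1$ and $\delta>0$.

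\subsection{Reduction to a scalar equation}

We first show that admissible scalar equations are sufficiently general. We use the derivative form of the embedding theorem of \citet[Theorem 3]{Tak}: for a generic smooth pair $(X,\beta)$, the map $(\beta,X\beta,\dots,X^{2\dim\Sigma}\beta)$ is an embedding. To make its image attracting, we adapt the weighted Gramian feedback for time-varying linear systems \citep{IMK}.

\begin{lem}\label{lem:scalar}
There are an integer $d$, an admissible $f$, an $\ell$-normally attracting manifold $\Sigma_0$ of $Y_f$, and a smooth map $\Pi$ from a neighborhood of $\Sigma_0$ to $\Sigma$, with the following property. The restriction $\Pi|_{\Sigma_0}$ is a $C^\ell$ diffeomorphism, and it carries $Y_f$ and $y_0$ to within $\delta/2$ of $X$ and $\beta$ in $C^\ell$.
\end{lem}

\begin{proof}
\emph{Embedding.} After a small perturbation, we may assume that $(X,\beta)$ satisfies Takens' theorem and that $X$ has finitely many zeros. Let $d_0=2\dim\Sigma+2$, and identify $\Sigma$ with its image under $(\beta,X\beta,\dots,X^{d_0-1}\beta)$ in $\R^{d_0}$. Where this image meets the $y_0$-axis, Takens' embedding has zero derivative along $X$, and so $X=0$. There are finitely many such points. By adding a small constant to $\beta$, we can thus arrange that $0\notin\Sigma$.

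Let $f_0$ be a smooth function on $\R^{d_0}$ that equals $X^{d_0}\beta$ on $\Sigma$. Then $Y_{f_0}$ is tangent to $\Sigma$ and restricts to $X$.

\emph{Attraction.} Let $\phi_t$ be the flow of $X$, and let $\Lambda_t$ be the linearized flow of $Y_{f_0}$ on the normal bundle $T\R^{d_0}|_\Sigma/T\Sigma$. Let $\mathbf e$ be the section of this bundle given by the last coordinate vector, and put $\mathbf e_t(x)=\Lambda_{-t}\mathbf e(\phi_tx)$. For large $\varrho$, the Gramian
\[
W(x)=\int_0^\infty e^{-2\varrho t}\,\mathbf e_t(x)\otimes\mathbf e_t(x)\,dt
\]
converges and is continuous in $x$.

It is also positive definite. A conormal vector that annihilates every $\mathbf e_t(x)$ gives a solution $\psi$ of the adjoint variational equation whose last component $\psi_{d_0-1}$ vanishes for $t\ge0$. The equations $\dot\psi_j=-\psi_{j-1}-(\partial f_0/\partial y_j)\psi_{d_0-1}$, $j\ge1$, then force all components to vanish.

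Pulled back by $\Lambda_t$, the Gramian at $\phi_tx$ is
\[
W_t=e^{2\varrho t}\int_t^\infty e^{-2\varrho s}\,\mathbf e_s\otimes\mathbf e_s\,ds,\qquad\text{so that}\quad\dot W_t=2\varrho W_t-\mathbf e_t\otimes\mathbf e_t .
\]
Let a normal vector $\mathbf n$ evolve by the variational equation with an added input $u\mathbf e$. Then $V=\langle W^{-1}\mathbf n,\mathbf n\rangle$ satisfies
\[
\dot V=-2\varrho V+\langle W^{-1}\mathbf e,\mathbf n\rangle^2+2u\langle W^{-1}\mathbf e,\mathbf n\rangle .
\]
Choose a smooth function $f_1$ that vanishes on $\Sigma$ and whose differential along $\Sigma$ is uniformly close to the conormal field $-W^{-1}\mathbf e$. Replacing $f_0$ by $f_0+f_1$ leaves the flow on $\Sigma$ unchanged. It introduces the input $u=df_1(\mathbf n)$, for which $\dot V\le-\varrho V$. If $\varrho$ was chosen large enough, $\Sigma$ is $\ell$-normally attracting for $Y_{f_0+f_1}$.

\emph{Admissibility.} Since $0\notin\Sigma$, we can approximate $f_0+f_1$ in $C^\ell$ near $\Sigma$ by a polynomial $f_2$ with $f_2(0)=0$. By (F1), the manifold persists. Take $d>d_0$ at least as large as the order of every monomial of $f_2$, and for small $\nu>0$ consider
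\[
\Big(1+\nu\frac d{dt}\Big)^{d-d_0}y^{(d_0)}=f_2\big(y,\dots,y^{(d_0-1)}\big).
\]
Solved for $y^{(d)}$, this equation has an admissible right side $f$. For $0\le j<d-d_0$, the variables $q_j=(1+\nu\,d/dt)^jy^{(d_0)}$ satisfy $\nu\dot q_j=q_{j+1}-q_j$, where $q_{d-d_0}$ stands for $f_2$. In the time $t/\nu$ the system has the form in (F2), with reduced field $Y_{f_2}$. This yields $\Sigma_0$.

Let $\Pi$ be the projection to the first $d_0$ coordinates, followed by a smooth tubular projection onto $\Sigma$. Each approximation above can be made arbitrarily accurate in $C^\ell$, so $\Pi$ has the stated property.
\end{proof}

\subsection{The realization theorem}

The preceding results combine to give our main theorem.

\begin{thm}\label{thm:main}
Let $\Sigma$ be a compact smooth manifold without boundary, $X$ a smooth vector field and $\beta$ a smooth function on $\Sigma$, and let $\ell\ge1$ and $\delta>0$. There is an integer $n_0$, depending only on these data, with the following property.

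Assume (A1), and take any host ring that satisfies (A2). One can insert $n_0$ agents obeying \eqref{law}, with individually chosen gains and bearing angles, and with no change to the control parameters of the hosts, so that the following statements hold. Here $\eta\in(0,\delta)$ and $R\in(1-\delta,1+\delta)$ are constants, and $\iota$ is a $C^\ell$ embedding of $\Sigma$ into the shape space.

(a) The manifold $\iota(\Sigma)$ is invariant and $\ell$-normally attracting. The trajectories on it are the images under $\iota$ of the trajectories of $\eta\tilde X$, where $\|\tilde X-X\|_{C^\ell}<\delta$.

(b) On $\iota(\Sigma)$, every agent revolves about the beacon at the rate $\dot\varphi_i=1/R+\eta\beta_i$, where $\|\beta_i\circ\iota-\beta\|_{C^\ell}<\delta$.

(c) On $\iota(\Sigma)$, no two agents are collocated and all agents are within $\delta$ of the unit circle. The gap ahead of each host is within $\delta$ of its original value, and the inserted agents occupy an angle less than $\delta$.
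\end{thm}

\begin{proof}
Take $d$, $f$, $\Sigma_0$ and $\Pi$ from Lemma~\ref{lem:scalar}, and define $n_0$ by \eqref{n0}. None of these depends on $\lambda$ or on the hosts. Fix $h$ so small that Proposition~\ref{prop:ring} applies and that its circling equilibrium satisfies (c) and $|R-1|<\delta$.

Apply Proposition~\ref{prop:red} on a ball that contains the graph of $-A_s^{-1}G$ over $\Sigma_0$ in its interior. By (F2), for small $\eta>0$ the system \eqref{slowfast} has an $\ell$-normally attracting manifold, which converges in $C^\ell$ to this graph. The map $(y,q)\mapsto\Pi(y)$ restricts to a diffeomorphism from that manifold onto $\Sigma$. Let $\iota$ be its inverse.

By \eqref{slowfast}, the induced vector field on $\Sigma$ is $\eta\tilde X$, and $w_i=\eta\beta_i$, where
\[
\tilde X=\big[d\Pi\,(Y_f+O(\eta))\big]\circ\iota,\qquad\beta_i=y_0+O(\eta).
\]
As $\eta\to0$, $\tilde X$ and $\beta_i\circ\iota$ converge in $C^\ell$ to the vector field and function in Lemma~\ref{lem:scalar}. In the original shape variables the manifold shrinks to the circling equilibrium, so (c) holds. Finally, returning to the original units divides all rates by $R$. After renaming $\eta/R$ as $\eta$, we obtain (a) and (b).
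\end{proof}

\begin{cor}
Let $\lambda\in(0,1)$. For each of the following objects there are a number of agents, and a nonempty open set of gains and bearing angles, for which the shape dynamics under \eqref{law} contain that object as a collision-free invariant set:

(a) any prescribed finite number of exponentially stable periodic orbits;

(b) an attractor that is orbit equivalent to any prescribed hyperbolic attractor of a smooth flow on a compact manifold without boundary;

(c) an attracting submanifold whose flow is orbit equivalent to any prescribed smooth Anosov flow.
\end{cor}

\begin{proof}
Host rings exist by Remark~\ref{rem:hosts}. Apply Theorem~\ref{thm:main} with $\ell=1$ and small $\delta$. For (a), take a nonvanishing vector field on a disjoint union of circles. For (b) and (c), take the given flow and use the structural stability of hyperbolic attractors and Anosov flows \citep{KH}. An attractor within a normally attracting manifold is an attractor of the full system. Openness in the control parameters follows from (F1) and the same structural stability.
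\end{proof}

\begin{rem}
The orbits in (a) are periodic in shape, so the physical motion repeats up to a rotation about the beacon. This is the type of motion that \citet{GD18} observed numerically, although for different parameters.
\end{rem}

\begin{rem}
Although the changes of shape in Theorem~\ref{thm:main} are small, their effect in the plane need not be. In a frame rotating at the rate $1/R$, part (b) shows that the formation turns through the angle $\int\beta_i\,d(\eta t)$. Since $\beta$ is arbitrary, this angle can be as large as desired on the time scale of the prescribed flow.
\end{rem}

\section{Conclusion}

We have shown that beacon-referenced cyclic pursuit with heterogeneous parameters can approximate every smooth flow on a compact manifold without boundary, together with an arbitrary precession. The approximation holds up to a slowing of time, on a locally attracting invariant submanifold near a circling equilibrium. A platoon whose size depends only on the target and the accuracy produces this behavior in any string stable ring. Consequently, a classification of the attractors of this law for all $n$ and all parameters would have to include all hyperbolic attractors of all smooth flows on such manifolds.

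Our construction makes no attempt to economize on the number of agents, the size of the gains or the precision with which they are set. We have not determined whether a comparable result holds when all agents share their gains and beacon bearing, or whether prescribed flows can be realized with large changes of shape. Both questions seem natural directions for further work.

\end{document}
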